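# Adaptive Filtering with Averaging: A Critical Gain Exponent for Nonstationary Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two averaged adaptive filters with gain $n^{-\gamma}$, $1/2<\gamma<1$, are compared when the input covariance varies with time. The Wiener vector is fixed, and the signals have bounded fourth moments and fluctuations of finite memory. The first filter averages the iterates only, and it is always stable. The second also averages the observations, and its stability is shown to have a critical exponent $\gamma^*$, determined by the positive definite covariances that the input may take, up to scale. For $\gamma>\gamma^*$ it converges under the usual excitation condition. For $\gamma<\gamma^*$ there are bounded inputs on which it diverges polynomially from almost every initial value, while the first filter converges. The critical exponent equals $1/2$ exactly when the covariances commute, and it is computed explicitly under a bound on the eigenvalue spread. A sharp rate condition is also found for covariances that have a positive definite Cesàro limit.

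**Keywords.** adaptive filtering, averaging, stability, eigenvalue spread, averaged operator.

**Mathematics subject classification.** 93E11, 62L20, 93D09, 47H09.

## 1 Introduction

This work concerns the stability of averaged adaptive filters whose input statistics change with time. A vector $\theta\in\mathbb R^r$ is to be estimated from observations $(\varphi_n,y_n)$ satisfying

$$E\varphi_n\varphi_n'=R_n,\qquad E\varphi_ny_n=R_n\theta, \tag{1.1}$$

where a prime denotes transposition. Thus the system being identified is fixed, but the power and the spectrum of its input may vary, as they do in echo cancellation. Throughout, $1/2<\gamma<1$, $a_n=n^{-\gamma}$, and $\bar\theta_n=(1/n)\sum_{i\le n}\theta_i$.

Yin [1] considered two algorithms with output $\bar\theta_n$. Algorithm I follows Polyak and Ruppert (cf. [2], [3]) and averages the least mean squares (LMS) recursion

$$\theta_{n+1}=\theta_n+a_n\varphi_n(y_n-\varphi_n'\theta_n). \tag{1.2}$$

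Algorithm II follows Bather [4] and averages the observations as well:

$$\theta_{n+1}=\bar\theta_n+a_n\sum_{i=1}^n\varphi_i(y_i-\varphi_i'\theta_i). \tag{1.3}$$

For stationary signals the two have the same limit distribution, whatever the value of $\gamma$. The reason offered in [1] for preferring Algorithm II is that it appears to be more stable in the initial period.

LMS is valued for another kind of stability: no pattern of bounded input makes it blow up. We ask whether this property survives the averaging of observations. Under the moment and memory conditions (B1) and (B2) of Section 4.1, the answer is as follows.

1. Let each $R_n$ be a nonnegative multiple of a member of a set $\mathcal K$ of positive definite matrices. There is a number $\gamma^*(\mathcal K)$ such that Algorithm II is bounded with probability one (w.p.1) for all such signals if and only if $\gamma\ge\gamma^*(\mathcal K)$. For $\gamma>\gamma^*(\mathcal K)$ it converges whenever $\sum a_n\lambda_{\min}(R_n)=\infty$. For $\gamma<\gamma^*(\mathcal K)$ it can diverge polynomially even though $\lambda_{\min}(\sum_{i\le n}\varphi_i\varphi_i')$ grows linearly.

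2. The whole range $1/2<\gamma<1$ is safe if and only if the members of $\mathcal K$ commute. If $r\ge2$ and $\mathcal K$ consists of all matrices with eigenvalue spread $\lambda_{\max}/\lambda_{\min}\le\kappa$, where $\kappa>1$, then
$$\gamma^*=1-\min_{0<\omega\le\pi}\frac{\sinh\sigma\omega}{e^{\sigma\omega}-\cos\omega},\qquad \sigma=\frac{2\sqrt\kappa}{\kappa-1}. \tag{1.4}$$

3. With no bound on the spread, Algorithm II converges if $\sum_{k\le n}(R_k-R)=o(n^{(1+\gamma)/2})$ for some positive definite $R$. For every $\gamma$, a noise-free example in two dimensions shows that $o$ cannot be replaced by $O$.

Algorithm I converges in all of the counterexamples. In this sense it is the more stable of the two.

Section 2 reviews earlier work and describes the mechanism. The critical exponent is defined and computed in Section 3. Section 4 contains the convergence and divergence theorems, and Section 5 collects some further remarks.

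## 2 Stability and averaged matrices

Bather's scheme was analyzed by Schwabe [5], Schwabe and Walk [6], and Yin and Yin [7]. For squared loss it coincides with two later methods, implicit gradient transport [8] and ROOT-SGD [9] (see Section 5.1). To our knowledge, the convergence theorems for all of these methods assume a fixed mean field, and none of them places a restriction on $\gamma$ in terms of the eigenvalue spread.

For LMS itself, worst-case inputs have been studied at length. Its robustness was established in [10]. The slowest decay under persistent excitation was determined up to constants by Chitour, Mason and Prandi [11]. The window estimate and the rotating input in Section 4.5 are adapted from that line of work. Banman et al. [12] showed that a periodically varying input can destabilize gradient descent with momentum through resonance. The instability found below occurs with vanishing gains, and its boundary can be located exactly.

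An informal one-dimensional example shows the mechanism. Suppose that there is no noise and that $\theta_n$ and $\bar\theta_n$ have the same error $v$. A strong input, lasting a time much shorter than $n$, removes the error of $\theta_n$ and hardly changes $\bar\theta_n$. Now let the input stop. Under (1.2), $\theta_n$ remains correct. Under (1.3), it continues to move away from its own mean, and both errors settle at $-(1-\gamma)v/\gamma$. This is a contraction precisely when $\gamma>1/2$.

In several dimensions, the burst multiplies the error of $\theta_n$ by a matrix $G$, and the subsequent silence leaves both errors at

$$Nv,\qquad N=\frac{G-(1-\gamma)I}{\gamma}. \tag{2.1}$$

The inequality $\|N\|\le1$ says that $G$ is *$\gamma$-averaged* in the sense of Baillon, Bruck and Reich [13]. The least such $\gamma$ is called the modulus of averagedness in [14]. The general composition rule for averaged maps is tight [15], and it gives a modulus tending to $1$ as the number of factors grows. For LMS products, a bound on the spread keeps the modulus away from $1$.

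The main step below is to show that no input is worse than a succession of bursts and silences. We do so by writing the mean dynamics of Algorithm II, up to summable errors, as an expectation of products of the matrices (2.1).

## 3 The algorithms and the critical exponent

### 3.1 State form

Put $\beta=1-\gamma$ and $\bar\theta_0=\theta_1$, where $\theta_1$ is nonrandom. Define

$$x_n=\bar\theta_{n-1}-\theta,\qquad z_n=\theta_n-\theta,\qquad X_n=(x_n,z_n),\qquad \xi_n=\varphi_n(y_n-\varphi_n'\theta).$$

By (1.3), the sum of the first $n-1$ corrections equals $(z_n-x_n)/a_{n-1}$. Substituting this in the next step gives

$$\begin{aligned}x_{n+1}&=x_n+\tfrac1n(z_n-x_n),\\ z_{n+1}&=z_n-a_n\varphi_n\varphi_n'z_n+b_n(z_n-x_n)+a_n\xi_n,\end{aligned}\tag{3.1}$$

where

$$b_n=(1-1/n)^\gamma-(1-1/n)=\beta/n+O(n^{-2}),\qquad 0\le b_n\le\beta/n.$$

This is a form of [1, (4.6)]. Algorithm I is (3.1) with $b_n=0$. In both cases

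$$(n-1)x_n=(k-1)x_k+\sum_{j=k}^{n-1}z_j,\qquad n\ge k. \tag{3.2}$$

The *mean dynamics* $X_{n+1}=A_nX_n$ is obtained from (3.1) by replacing $\varphi_n\varphi_n'$ with $R_n$ and deleting $\xi_n$. Write $\Psi(n,k)=A_{n-1}\cdots A_k$ and $\Psi(k,k)=I$. Norms are Euclidean, and $K$ stands for a positive constant that may change from line to line.

### 3.2 The critical exponent

Let $\mathcal K$ be a nonempty set of symmetric positive definite $r\times r$ matrices. Let $\mathcal G$ be the set of all finite products of matrices $e^{-tQ}$, with $t\ge0$ and $Q\in\mathcal K$. It is closed under multiplication and transposition. Define

$$\gamma^*(\mathcal K)=\min\{\alpha\ge0:\ \|G-(1-\alpha)I\|\le\alpha\ \text{ for all }G\in\mathcal G\}.$$

For $\alpha\ge0$, the inequality in this definition is equivalent to

$$|v-Gv|^2\le2\alpha\,v'(v-Gv)\quad\text{for all }v. \tag{3.3}$$

It holds for $\alpha=1$, and letting $G\to0$ shows that it requires $\alpha\ge1/2$. The admissible values of $\alpha\le 1$ therefore form an interval $[\gamma^*,1]$ with $\gamma^*\ge1/2$.

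**Theorem 3.1.**

*(a) $\gamma^*(\mathcal K)=1/2$ if and only if the members of $\mathcal K$ commute.*

*(b) Let $r\ge2$ and $\kappa>1$, and let $\mathcal K$ be the set of all positive definite matrices of spread at most $\kappa$. Then $\gamma^*(\mathcal K)$ is given by (1.4).*

**Proof:** (a) If the members of $\mathcal K$ commute, each $G\in\mathcal G$ is symmetric with spectrum in $(0,1]$. Hence $\|G-I/2\|\le1/2$.

Conversely, let $\gamma^*=1/2$. Then (3.3) gives $v'Gv\ge|Gv|^2\ge0$ for all $G\in\mathcal G$. We use a special case of a theorem of DePrima and Richard [16], and include its proof. Take $G=e^{-Q}e^{-\tilde Q}$ with $Q,\tilde Q\in\mathcal K$. This matrix is similar to a positive definite one. If $\mu$ is its largest eigenvalue, $G^l/\mu^l$ converges to the corresponding spectral projection $P$, and so $v'Pv\ge0$ for all $v$.

For $u$ in the range of $P$ and $w$ in its kernel, it follows that $(u+tw)'u\ge0$ for all real $t$. Hence $w'u=0$. Restricting $G$ to the kernel and repeating the argument shows that all eigenspaces of $G$ are orthogonal. Thus $G$ is symmetric, which means that $e^{-Q}$ and $e^{-\tilde Q}$ commute. So do $Q$ and $\tilde Q$.

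(b) Let $Q\in\mathcal K$ have extreme eigenvalues $\lambda_1\le\lambda_r$. For a unit vector $u$, put $\mu=u'Qu$. Since $(Q-\lambda_1I)(\lambda_rI-Q)\ge0$, we have the Kantorovich inequality

$$|Qu|^2\le(\lambda_1+\lambda_r)\mu-\lambda_1\lambda_r\le\frac{(1+\kappa)^2}{4\kappa}\mu^2.$$

Equivalently, $|Qu-\mu u|\le\mu/\sigma$. Along $\dot z=-Qz$, with $u=z/|z|$, this gives

$$\frac d{dt}\log|z|=-\mu,\qquad |\dot u|\le\mu/\sigma.$$

Consequently, if $|v|=1$, $G\in\mathcal G$, and $\omega\in[0,\pi]$ is the angle between $v$ and $Gv$, then $|Gv|\le e^{-\sigma\omega}$.

Identify a plane containing $v$ and $Gv$ with $\mathbb C$, taking $v=1$. For $\alpha\ge1/2$, the disc with center $1-\alpha$ and radius $\alpha$ is convex and contains $0$. It therefore contains $Gv$ provided that

$$|e^{(i-\sigma)\omega}-(1-\alpha)|\le\alpha\quad\text{for }0<\omega\le\pi. \tag{3.4}$$

After squaring, (3.4) becomes $1-\alpha\le\sinh(\sigma\omega)/(e^{\sigma\omega}-\cos\omega)$. This ratio tends to $1$ as $\omega\to0$ and is below $1/2$ at $\omega=\pi$. Hence $\gamma^*$ is at most the right side of (1.4).

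To see that (3.4) is necessary, let

$$Q_0=\begin{pmatrix}\sigma&-1\\-1&\sigma+2/\sigma\end{pmatrix}.$$

Since $(\operatorname{tr}Q_0)^2/(4\det Q_0)=1+\sigma^{-2}=(1+\kappa)^2/(4\kappa)$, its spread is $\kappa$. Let $O(t)$ be the rotation through the angle $t$. The spiral $z(t)=e^{-\sigma t}(\cos t,\sin t)'$ solves $\dot z=-O(t)Q_0O(t)'z$. If $r>2$, extend the coefficient matrix by $\sigma I$ on the remaining coordinates, which does not change its spread. Piecewise constant approximation of the coefficient gives $G\in\mathcal G$ with $Gz(0)$ arbitrarily close to $z(\omega)$. This proves the necessity. □

**Remark:** Formula (1.4) gives the following values.

| $\kappa$ | 4 | 10 | 30 | 100 | 1000 |
|---|---|---|---|---|---|
| $\gamma^*$ | 0.517 | 0.576 | 0.678 | 0.787 | 0.920 |

The familiar exponent $2/3$ is thus subcritical at a spread of $30$. As $\kappa\to\infty$, we have $1-\gamma^*\sim c_0/\sqrt\kappa$, where $c_0=2\min_{0<\omega\le\pi}\omega/(1-\cos\omega)\approx2.76$.

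## 4 Convergence and divergence

### 4.1 Assumptions

Let the observations be adapted to a filtration $\{\mathcal F_n\}$, and put $H_n=\varphi_n\varphi_n'-R_n$.

**(B1)** Equation (1.1) holds, and $\sup_nE(|\varphi_n|^4+|y_n|^4)<\infty$.

**(B2)** For some integer $m\ge0$ and all $n$, $E(H_n|\mathcal F_{n-m-1})=0$ and $E(\xi_n|\mathcal F_{n-m-1})=0$.

The signals are said to be *of class $\mathcal K$* if (B1) and (B2) hold and every $R_n$ is a nonnegative multiple of a member of $\mathcal K$. Note that $\{R_n\}$ is nonrandom and bounded, and that no regularity in $n$ is required. The stationary moving average signals of [1] are of class $\{R\}$.

### 4.2 Reduction to the mean dynamics

The next lemma needs no rate of decay for $\Psi$. This matters because the input may be silent for arbitrarily long periods.

**Lemma 4.1.** *Assume (B1) and (B2), and consider either algorithm. If $\sup_{n\ge k}\|\Psi(n,k)\|<\infty$, then $\sup_n|X_n|<\infty$ w.p.1. If in addition $\Psi(n,k)\to0$ as $n\to\infty$ for each $k$, then $X_n\to0$ w.p.1.*

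**Proof:** Let $C\ge1$ bound $\|\Psi\|$, and write $Jw=(0,w)$. We begin with a maximal inequality, obtained by the dyadic method of Rademacher and Menshov. Suppose that $w_k$ is $\mathcal F_k$-measurable, $E(w_k|\mathcal F_{k-m-1})=0$, and $E|w_k|^2\le K$. Then

$$E\sup_{n>s}\Big|\sum_{k=s}^{n-1}\Psi(n,k+1)a_kJw_k\Big|\le K\varepsilon_s,\qquad \varepsilon_s=\sum_{l:\,2^{l+1}>s}(l+1)2^{-l(\gamma-1/2)}. \tag{4.1}$$

To prove this, set $w_k=0$ for $k<s$. For an interval $\Delta=[i,j)$, let $Y_\Delta=\sum_{k\in\Delta}\Psi(j,k+1)a_kJw_k$. Terms more than $m$ apart are orthogonal, so $E|Y_\Delta|^2\le K\sum_{k\in\Delta}a_k^2$.

For $0\le h\le l$, partition $[2^l,2^{l+1})$ into intervals of length $2^h$, and let $Y_{lh}$ be the largest of the corresponding $|Y_\Delta|$. Then $EY_{lh}^2\le K2^{l(1-2\gamma)}$, and $Y_{lh}=0$ if $2^{l+1}\le s$. Each $[1,n)$ is a disjoint union of such intervals in which no pair $(l,h)$ is used twice. The supremum in (4.1) is therefore at most $C\sum_{l,h}Y_{lh}$, and (4.1) follows.

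Now fix $s$. Put $M=2C(1+|X_s|)$, and let $\tau$ be the first $k\ge s$ with $|X_k|>M$. For $n\ge s$,

$$X_n-\Psi(n,s)X_s=\sum_{k=s}^{n-1}\Psi(n,k+1)a_kJ(\xi_k-H_kz_k).$$

Since $X_k$ is $\mathcal F_{k-1}$-measurable, (4.1) applies to $w_k=\xi_k$ and to

$$w_k=M^{-1}H_kz_{k-m}\,1_{\{s\le k-m<\tau\}}.$$

For $s\le j<\tau$, (3.1) gives $|z_{j+1}-z_j|\le Ma_j(|\varphi_j|^2+|\xi_j|+2)$. For $n\le\tau$, the terms not covered by these two sequences are thus bounded by $CM$ times

$$\sum_{k=s}^{s+m-1}a_k\|H_k\|+\sum_{k\ge s+m}a_k\|H_k\|\sum_{j=k-m}^{k-1}a_j(|\varphi_j|^2+|\xi_j|+2).$$

The expectation of this expression is at most $K(a_s+\sum_{j\ge s}a_j^2)$. Altogether,

$$|X_n-\Psi(n,s)X_s|\le\eta_sM\quad\text{for }s\le n\le\tau,$$

where $\eta_s$ does not depend on $n$, and $E\eta_s\to0$ as $s\to\infty$.

On $\{\eta_s\le1/2\}$, a finite $\tau$ would give $|X_\tau|\le C|X_s|+M/2<M$. Hence $\tau=\infty$ on this event, and the first assertion follows. Under the additional hypothesis, the same event gives

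$$\limsup_n|X_n|\le2C\eta_s\big(1+\sup_k|X_k|\big).$$

Let $s\to\infty$ along a subsequence for which $\eta_s\to0$ w.p.1. □

**Corollary 4.2.** *Under (B1) and (B2), Algorithm I is bounded w.p.1. It converges to $\theta$ w.p.1 if*

$$\sum_na_n\lambda_{\min}(R_n)=\infty. \tag{4.2}$$

**Proof:** For large $n$, $\|I-a_nR_n\|=1-a_n\lambda_{\min}(R_n)$. Hence $\max(|x_n|,|z_n|)$ is eventually nonincreasing along the mean dynamics. Under (4.2), $z_n\to0$, and then $x_n\to0$ by (3.2). Lemma 4.1 applies. □

### 4.3 Convergence above the critical exponent

**Theorem 4.3.** *Let the signals be of class $\mathcal K$, and consider Algorithm II.*

*(a) If $\gamma\ge\gamma^*(\mathcal K)$, then $\{\theta_n\}$ and $\{\bar\theta_n\}$ are bounded w.p.1.*

*(b) If $\gamma>\gamma^*(\mathcal K)$ and (4.2) holds, then $\theta_n\to\theta$ and $\bar\theta_n\to\theta$ w.p.1.*

With $\mathcal K=\{R\}$, this contains the convergence theorem of [1].

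**Proof:** Define

$$L(G)(x,z)=(x,Gz),\qquad \Pi(x,z)=(v,v),\quad\text{where } v=(z-\beta x)/\gamma.$$

The map $\Pi$ is a projection onto the diagonal $\{x=z\}$. Moreover,

$$\Pi L(G)(v,v)=(Nv,Nv), \tag{4.3}$$

with $N$ as in (2.1). Let $F_n=(1-\gamma/n)I+(\gamma/n)\Pi$. Then

$$F_n(x,z)=\big(x+\tfrac1n(z-x),\ z+\tfrac\beta n(z-x)\big).$$

Comparison with (3.1) yields

$$A_n=F_nL(e^{-a_nR_n})+E_n,\qquad \|E_n\|\le Ka_n^2.$$

Let $\Psi^0$ be the transition matrix with the $E_n$ omitted. We have

$$\Psi(n,k)=\Psi^0(n,k)+\sum_{j=k}^{n-1}\Psi^0(n,j+1)E_j\Psi(j,k),$$

and $\sum\|E_j\|<\infty$. By Gronwall's inequality and dominated convergence, it suffices to verify the hypotheses of Lemma 4.1 for $\Psi^0$.

On an auxiliary probability space, take independent variables $\chi_j\in\{0,1\}$ with $P(\chi_j=1)=\gamma/j$. Then $F_j=E\,\Pi^{\chi_j}$, and independence gives

$$\Psi^0(n,k)=E\big[\Pi^{\chi_{n-1}}L(e^{-a_{n-1}R_{n-1}})\cdots\Pi^{\chi_k}L(e^{-a_kR_k})\big]. \tag{4.4}$$

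Apply the random product to a unit vector. Let $\tau_1<\tau_2<\cdots$ be the indices $j\ge k$ with $\chi_j=1$. There are infinitely many of them w.p.1.

Before step $\tau_1$ the norm of the state is at most $1$. Just after step $\tau_i$ the state has the form $(v_i,v_i)$, with $|v_1|\le\|\Pi\|$. Until the next projection it has the form $(v_i,Gv_i)$, with $\|G\|\le1$. By (4.3),

$$v_{i+1}=\frac{G_i-\beta I}{\gamma}\,v_i,$$

where $G_i\in\mathcal G$ is the ordered product of the $e^{-a_jR_j}$ over $\tau_i<j\le\tau_{i+1}$.

Put $d_i=v_i-G_iv_i$ and $t_i=\sum_{\tau_i<j\le\tau_{i+1}}a_j\lambda_{\min}(R_j)$, so that $\|G_i\|\le e^{-t_i}$. For $\gamma\ge\gamma^*$, inequality (3.3) gives

$$\begin{aligned}\gamma^2|v_{i+1}|^2=|\gamma v_i-d_i|^2&\le\gamma^2|v_i|^2-2(\gamma-\gamma^*)\,v_i'd_i\\&\le\big[\gamma^2-2(\gamma-\gamma^*)(1-e^{-t_i})\big]|v_i|^2.\end{aligned}$$

Thus $|v_i|$ is nonincreasing, and the random product in (4.4) is bounded by a constant. This proves (a).

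Under (4.2), $\sum t_i=\infty$, and hence $\sum(1-e^{-t_i})=\infty$. If $\gamma>\gamma^*$, it follows that $v_i\to0$ w.p.1. Bounded convergence in (4.4) gives $\Psi^0(n,k)\to0$, which proves (b). □

### 4.4 Divergence below the critical exponent

We shall use a standard invariant cone argument.

**Lemma 4.4.** *Let $T$ be a linear map on a finite-dimensional space $U\oplus W$, with $U$ and $W$ invariant. Suppose that $T$ acts on $U$ as a scalar of modulus $\Lambda>1$ and has spectral radius less than $\Lambda$ on $W$. Fix $Z_0\notin W$ and $1<\Lambda_1<\Lambda$. There is a constant $K$ such that the following holds for all sufficiently small $\varepsilon>0$. If $Z_j=T_jZ_{j-1}$ and $\|T_j-T\|\le\varepsilon$ for all $j$, then the $U$-components $u_j$ of $Z_j$ satisfy*

$$|u_j|\ge\Lambda_1|u_{j-1}|,\qquad |Z_j|\le K|u_j|.$$

**Proof:** Give $W$ a norm in which $T$ has norm $\Lambda_2<\Lambda$. Write $Z_j=u_j+w_j$, and choose $B>0$ with $|w_0|\le B|u_0|$. If $|w_{j-1}|\le B|u_{j-1}|$, then

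$$|u_j|\ge(\Lambda-K\varepsilon)|u_{j-1}|,\qquad |w_j|\le(\Lambda_2B+K\varepsilon)|u_{j-1}|.$$

For small $\varepsilon$ this implies $|w_j|\le B|u_j|$. The result follows by induction. □

**Theorem 4.5.** *Let $\gamma<\gamma^*(\mathcal K)$. There are a number $\rho>0$ and bounded $(r-1)$-dependent regressors $\{\varphi_n\}$ with the following properties.*

*(a) Every $R_n$ is zero or a member of $\mathcal K$, condition (4.2) holds, and on every sample path*

$$\liminf_n\frac1n\lambda_{\min}\Big(\sum_{i\le n}\varphi_i\varphi_i'\Big)>0.$$

*(b) For any responses $\{y_n\}$ and on every sample path, Algorithm II satisfies*

$$\limsup_nn^{-\rho}|\bar\theta_n|=\infty$$

*for all $\theta_1$ outside a proper affine subspace, which may depend on the path.*

For example, let $y_n=\varphi_n'\theta+e_n$, where $\{e_n\}$ is centered i.i.d. noise, independent of the regressors, with a finite fourth moment. These signals are of class $\mathcal K$, and Algorithm I converges on them by Corollary 4.2.

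**Proof:** The difference of two runs on the same data solves (3.1) with $\xi_n=0$. Also, the initial values for which $\bar\theta_n=O(n^\rho)$ form an affine subspace or the empty set. For (b) it is therefore enough to take $\xi_n=0$ and to find one $z_1$ for which $n^{-\rho}x_n$ is unbounded on every path.

*Step 1. The regressors.* Divide time into consecutive groups of $r$ steps, and keep $R_n$ constant on each group. Let $\varphi_n=\sqrt r\,R_n^{1/2}\psi_n$. Here $\psi_n$ runs through the coordinate vectors in a uniformly random order within each group, independently from group to group. Then $E\varphi_n\varphi_n'=R_n$, and the sum of $\varphi_n\varphi_n'$ over a group is exactly $rR_n$.

We use three kinds of segments, each made of whole groups. For a segment starting at time $n$, we find the limit of its transition matrix as $n\to\infty$. The convergence is uniform over sample paths.

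A *short burst* $(t,Q)$ keeps $R_k=Q$ until the sum of the gains reaches $t$, which takes $O(n^\gamma)$ steps. A group starting at $k$ acts as $L(e^{-ra_kQ})+O(a_k^2+1/k)$. The accumulated error is $O(n^{-\gamma}+n^{\gamma-1})$, so the limit is $L(e^{-tQ})$.

A *pause* keeps $R_k=0$ until time $e^\ell n$. Each step acts as $F_k+O(k^{-2})$. Since $\Pi$ is a projection, the limit is

$$P_\ell=\Pi+e^{-\gamma\ell}(I-\Pi).$$

A *long burst* keeps $R_k$ equal to a fixed $Q\in\mathcal K$ until time $2n$. The LMS factors are contractions, and the other coefficients in (3.1) are $O(1/n)$. Hence $|X_k|\le K|X_n|$ throughout the burst. The LMS factors of a group have a product of norm at most $1-a_k/K$, so

$$|z_k|\le K\Big(e^{-(k-n)a_n/K}+\frac1{na_n}\Big)|X_n|.$$

In view of (3.2), the limit is the map $D(x,z)=(x/2,0)$.

*Step 2. An unstable cycle.* Since $\gamma<\gamma^*$, there is $G\in\mathcal G$ for which the matrix $N$ in (2.1) has norm greater than $1$. Choose an integer $q$ such that

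$$\Lambda=\frac{\beta}{2\gamma}\|N\|^{2q}>1.$$

A *round* consists of short bursts realizing $L(G)$, a pause, short bursts realizing $L(G')$, and another pause. A *cycle* consists of $q$ rounds, a long burst, and a final pause. As the starting time tends to infinity, and then $\ell\to\infty$, the transition matrix of a cycle tends to

$$T=\Pi D\,[\Pi L(G')\Pi L(G)]^q.$$

The range of $T$ lies in the diagonal. By (4.3), $T$ acts on the diagonal as the symmetric matrix $-(\beta/2\gamma)(N'N)^q$. Hence $T$ satisfies the hypotheses of Lemma 4.4, with $U$ the eigenspace of $-\Lambda$. Choose $z_1\ne0$ with $(z_1,z_1)\in U$.

*Step 3. Conclusion.* Let the input vanish before a time $n_1$, so that $X_{n_1}=(z_1,z_1)$. From then on, repeat the cycle, and let $n_j$ be the starting times. If $\ell$ and then $n_1$ are chosen large, all cycle matrices are within $\varepsilon$ of $T$. Lemma 4.4 gives

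$$|X_{n_j}|\ge\Lambda_1^j/K,\qquad |X_{n_j}|\le K|X_{n_{j+1}}|,$$

with $K$ independent of $\varepsilon$.

The vector $X_{n_{j+1}}$ is within $\varepsilon|X_{n_j}|$ of the diagonal. For small $\varepsilon$, therefore, $|x_{n_{j+1}}|\ge|X_{n_{j+1}}|/2$. The ratios $n_{j+1}/n_j$ are bounded, so (b) holds for a sufficiently small $\rho>0$.

Only finitely many members of $\mathcal K$ were used, so the regressors are bounded. The $j$th cycle contains a long burst of length at least $n_j$, and this proves (a). □

### 4.5 Covariances with a Cesàro limit

We now drop the restriction to a class $\mathcal K$. The $R_n$ may be singular, as they are for nonrandom regressors when $r\ge2$.

**Theorem 4.6.** *Assume (B1) and (B2), and consider Algorithm II.*

*(a) $\|\Psi(n,k)\|\le K(n/k)^{1-\gamma}$ for all $n\ge k$.*

*(b) If $\sum_{k\le n}(R_k-R)=o(n^{(1+\gamma)/2})$ for some positive definite $R$, then $\theta_n\to\theta$ and $\bar\theta_n\to\theta$ w.p.1.*

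**Proof:** Along the mean dynamics, use the Liapunov function $V_k=|z_k|^2+\beta|x_k|^2$. Its weights make the cross terms of order $1/k$ cancel. For large $k$ we have $|(I-a_kR_k)z|^2\le|z|^2-a_kz'R_kz$, and hence

$$V_{k+1}\le\Big(1+\frac{Ka_k}k\Big)V_k-a_kz_k'R_kz_k+\frac{2\beta}k\big(|z_k|^2-|x_k|^2\big). \tag{4.5}$$

Since $\sum a_k/k<\infty$, part (a) follows.

For (b), note that $2\beta(|z_k|^2-|x_k|^2)\le4|z_k|^2-2V_k$. For large $k$, (4.5) thus gives

$$V_{k+1}-V_k\le-\frac{V_k}k-a_kz_k'R_kz_k+\frac4k|z_k|^2. \tag{4.6}$$

Consider the window $n\le k<n+l$, where $l=\lceil\varepsilon n^{(1+\gamma)/2}\rceil$. Put

$$h=l/n,\qquad S=\sum_{k=n}^{n+l-1}a_kz_k'R_kz_k.$$

In what follows, $K$ is independent of $\varepsilon$, and $n$ is large, depending on $\varepsilon$. We have $h\to0$ and $a_nl\to\infty$. By (4.5), $V_j\le2V_k$ for $n\le k\le j\le n+l$. The Cauchy–Schwarz inequality then gives, on the window,

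$$|z_k-z_n|^2\le K(a_nlS+h^2V_n). \tag{4.7}$$

By hypothesis, the sum of $R_k$ over the window is at least $lR/2$. Therefore

$$l|z_n|^2\le K\sum_kz_n'R_kz_n\le KS/a_n+Kl(a_nlS+h^2V_n).$$

Combining this with (4.7) and $a_nl\ge1$, we get $|z_k|^2\le K(a_nlS+h^2V_n)$ on the window. Since $ha_nl\to\varepsilon^2$,

$$\sum_k\frac4k|z_k|^2\le K\varepsilon^2S+Kh^3V_n.$$

Fix $\varepsilon$ with $K\varepsilon^2\le1$, and sum (4.6) over the window. As $\sum_kV_k/k\ge hV_{n+l}/4$, the result is

$$(1+h/4)V_{n+l}\le(1+Kh^3)V_n.$$

Thus $V_{n+l}\le(1-h/8)V_n$ for large $n$. The sum of $h$ over successive windows is infinite. Hence $\Psi$ is uniformly bounded and $\Psi(n,k)\to0$, and Lemma 4.1 completes the proof. □

Both exponents in Theorem 4.6 are sharp. A chirp of unit amplitude shows this.

**Theorem 4.7.** *Let $r=2$, $0<c<(1-\gamma)/2$, and $\delta_j=\sqrt c\,j^{-(1+\gamma)/2}$. For a sufficiently large $n_1$, put*

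$$\vartheta_n=\sum_{n_1\le j<n}\delta_j,\qquad\varphi_n=(\cos\vartheta_n,\sin\vartheta_n)',\qquad y_n=\varphi_n'\theta.$$

*Then $\sum_{k\le n}(\varphi_k\varphi_k'-I/2)=O(n^{(1+\gamma)/2})$, and Algorithm I converges from every initial value. Algorithm II, started at $\theta_1=\theta+(0,1)'$, satisfies*

$$|\theta_n-\theta|=n^{1-\gamma-c+o(1)},\qquad\limsup_n\frac{\log|\bar\theta_n-\theta|}{\log n}\ge\frac{1-\gamma}2-c>0.$$

**Proof:** For $k\ge n_1$,

$$e^{i\vartheta_k}=-\tfrac12\big(e^{i\vartheta_{k+1}}-e^{i\vartheta_k}\big)\big(1+i\cot(\delta_k/2)\big).$$

Since $\delta_k$ decreases, summation by parts bounds the sum of $e^{i\vartheta_k}$ over any subinterval of $[n_1,n]$ by $K/\delta_n$. The same argument applies to $e^{2i\vartheta_k}$, and this proves the first assertion.

Let $\varphi_k^\perp=(-\sin\vartheta_k,\cos\vartheta_k)'$, and write $z_k=p_k\varphi_k+q_k\varphi_k^\perp$. Put $\epsilon_k=\delta_k/a_k$, so that $\epsilon_k\to0$ and $\epsilon_k\delta_k=c/k$.

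Consider $n\le k\le2n$, with $n\ge n_1$ and $|X_n|\le1$. As in the long burst above, $|X_k|\le K$. All estimates below are uniform in $k$ and $X_n$. Since $a_n\delta_n$ and $\delta_n^2$ are $o(1/n)$, (3.1) gives

$$\begin{aligned}p_{k+1}&=(1-a_k)p_k+\delta_kq_k+O(1/n),\\ q_{k+1}&=q_k-\delta_kp_k+\frac\beta k\big(q_k-x_k'\varphi_k^\perp\big)+o(1/n).\end{aligned}$$

The difference $f_k=p_k-\epsilon_kq_k$ therefore satisfies $f_{k+1}=(1-a_k)f_k+O(1/n)$. It follows that

$$f_{2n}=o(1),\qquad\sum_{k=n}^{2n}|f_k|\le K/a_n. \tag{4.8}$$

Substituting $p_k=\epsilon_kq_k+f_k$, we obtain

$$q_{k+1}-q_k=\frac{\beta-c}k\,q_k-\frac\beta k\,x_k'\varphi_k^\perp+\zeta_k,\qquad\sum_{k=n}^{2n}|\zeta_k|=o(1).$$

In particular, $q_k$ has total variation $O(1)$ on $[n,2n]$, as does $x_k$. The partial sums of $\varphi_k^\perp$ on this interval are $O(1/\delta_n)=o(n)$. Summation by parts shows that the partial sums of $x_k'\varphi_k^\perp/k$ and of $q_k\varphi_k^\perp/n$ are $o(1)$. Also $\sum|p_k|=o(n)$, by (4.8). Gronwall's inequality and (3.2) now yield

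$$q_k=(k/n)^{\beta-c}q_n+o(1),\qquad x_{2n}=x_n/2+o(1),\qquad p_{2n}=o(1). \tag{4.9}$$

In the coordinates $(x,p,q)$, the matrix $\Psi(2n,n)$ thus tends to $\operatorname{diag}(1/2,1/2,0,2^{\beta-c})$.

For Algorithm I, the same calculation without the terms in $\beta$ gives the limit $\operatorname{diag}(0,2^{-c})$ in the coordinates $(p,q)$. Hence $z_n\to0$, and then $x_n\to0$.

For Algorithm II with the stated initial value, the state does not move before $n_1$, and $(x,p,q)=((0,1)',0,1)$ at that time. If $n_1$ is large, Lemma 4.4 gives $|X_n|\le K|q_n|$ for all $n=2^jn_1$. Applying (4.9) to $X_n/|X_n|$, we find that $q_k=(k/n)^{\beta-c}q_n(1+o(1))$ for $n\le k\le2n$. This proves that $|z_k|=k^{\beta-c+o(1)}$.

Finally, take $n=2^jn_1$ and $l=\lfloor1/\delta_n\rfloor=o(n)$. For $n\le k<n+l$, we have $|\vartheta_k-\vartheta_n|\le1$ and $q_k=q_n(1+o(1))$. By (4.8), the sum of $|p_k|$ over these indices is $o(l|q_n|)$. Projecting on $\varphi_n^\perp$ gives

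$$\Big|\sum_{k=n}^{n+l-1}z_k\Big|\ge(\cos1-o(1))\,l\,|q_n|.$$

By (3.2), one of $|x_n|$ and $|x_{n+l}|$ is at least $l|q_n|/(Kn)=n^{\beta/2-c+o(1)}$. □

## 5 Further discussions

### 5.1 Related algorithms

Write $u_n=\bar\theta_n$, and let $g_n$ be the mean of the first $n$ corrections $\varphi_i(y_i-\varphi_i'\theta_i)$. Then (1.3) reads

$$u_{n+1}=u_n+\frac{na_n}{n+1}\,g_n,\qquad\theta_{n+1}=u_{n+1}+n(u_{n+1}-u_n).$$

This is implicit gradient transport [8] with step size $na_n/(n+1)$. For squared loss, the gradient at $\theta_{n+1}$ equals $n+1$ times the gradient at $u_{n+1}$ minus $n$ times the gradient at $u_n$. The recursion is then also ROOT-SGD [9], without burn-in or restarts. The results of Section 4 therefore hold for both methods, with this loss and these step sizes.

The decomposition $z=\beta x+\gamma v$ behind $\Pi$ is the interpolation used in Schedule-Free SGD [17]. Take that method with parameter $\beta\in(0,1)$, steps $\eta_n$, averaging weights $c_n\in[0,1]$, and noise-free losses $z'R_nz/2$. One step acts on the average $x$ and the gradient location $z$ as

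$$\big((1-c_n)I+c_n\Pi\big)\,L\big(I-(1-\beta)\eta_nR_n\big).$$

Suppose that each $R_n$ is a nonnegative multiple of a member of $\mathcal K$, that $\eta_n\ge0$, and that $\sum\eta_n^2\|R_n\|^2<\infty$. The proof of Theorem 4.3(a) then shows that the iterates are bounded, for every choice of weights, whenever $\beta\le1-\gamma^*(\mathcal K)$.

The instability comes from the sign of $b_n$ in (3.1), which pushes the iterate away from its mean. The feedback proposed by Kushner and Yang [18] pulls it toward the mean instead. If $b_n$ is replaced by any number in $[-1/2,0]$, then $\max(|x_n|,|z_n|)$ is eventually nonincreasing along the mean dynamics, for every bounded sequence of covariances.

### 5.2 Scope of the results

The theorems above are worst-case statements about nonstationary inputs. They do not conflict with the stationary theory in [1], or with good initial behavior on particular examples. They show that averaging the observations makes the admissible gains depend on how the input spectrum can vary, whereas averaging the iterates does not.

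Three questions are not settled here. At $\gamma=\gamma^*$ we have proved boundedness only. For $\gamma<\gamma^*$ and a finite bound on the spread, the largest possible growth exponent has not been determined. Finally, the covariances $R_n$ were nonrandom, so inputs whose covariance reacts to the state of the filter are not covered.
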